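# Asymptotic Optimality Among Universally Strategy-Proof Allocation Mechanisms Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ashlagi and Shi (2015) design school choice mechanisms by solving a continuum model and transferring its solution to the finite market. We ask how much better a planner can do as the number of students grows. Preferences are independent draws from a known prior. Mechanisms are ordinal, guarantee a fallback school, respect capacities and a busing budget, and leave no improving trade among students. For *universally* strategy-proof mechanisms, which remain strategy-proof after their lottery is drawn, we show that it is undecidable whether any welfare gain persists in the limit. The proof uses priors without full support. Consequently, no linear, semidefinite, or polynomial program computable from the data gives the limiting optimum on all instances. If strategy-proofness is required only in expectation, a linear program does give the limit. Under either requirement, limiting welfare is at most $m$ times the continuum optimum, where $m$ counts the schools other than the fallback. This factor is tight even for priors with full support.

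*Keywords:* market design; school choice; large-market approximation; strategy-proofness; undecidability

## 1. Introduction

A planner who assigns school seats cannot charge for them and does not know families' preferences. Optimizing over all truthful mechanisms is difficult, so it is natural to replace the students by a continuum, solve the resulting program, and adapt its solution to the actual market.

Ashlagi and Shi (2015) carry this out for Boston. Their finite-market problem requires incentive compatibility, capacity limits, a limit on expected busing, and ex post Pareto efficiency among students of the same public type. Their large-market problem replaces the last condition by ordinal efficiency. Under full support, its solutions are lottery-plus-cutoff rules, and under logit utilities the best one can be computed efficiently. They call their finite mechanism asymptotically optimal, on the grounds that the two formulations merge as the market grows.

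We examine this step for general priors. Does the finite-market optimum converge to the large-market optimum? If not, how far apart can they be, and can the large-market formulation be repaired?

Our main result concerns universally strategy-proof mechanisms, a class that includes deferred acceptance with random tie breaking. From any Turing machine we construct a market in which offering everyone the same fixed menu solves the large-market problem. This menu is asymptotically optimal in the finite market if and only if the machine never halts (Theorem 1). The market has one public type and one capacity-constrained school, and its prior lacks full support. Thus, for this class of mechanisms, no computable finite-dimensional polynomial program can repair the formulation for all priors (Corollary 1).

If strategy-proofness is required only in expectation, a repair exists: one takes the convex hull of the efficient allocations (Theorem 2). Under both incentive requirements, the worst-case limiting ratio of finite-market to large-market welfare is exactly the number $m$ of non-fallback schools, even under full support (Theorem 3).

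The three theorems of Ashlagi and Shi concern the continuum and are unaffected. Our examples do not use logit utilities, so they do not show that the Boston solution can be improved.

### 1.1. Related Literature

Three lines of work are relevant. The first studies efficiency in large assignment markets. Bogomolnaia and Moulin (2001) distinguish ex post from ordinal efficiency, and Che and Kojima (2010) show that the distinction vanishes for random serial dictatorship. Closest to our question, Liu and Pycia (2016) extend this to uniform randomizations over efficient mechanisms in which small groups cannot substantially affect others' allocations. The finite-market problem imposes no such restriction, and our mechanisms exploit its absence. Hashimoto (2018) approximates continuum mechanisms by exactly truthful, feasible ones; our Lemma 2 is an elementary device in that spirit. Basteck and Ehlers (2025) and Ben Zaquen and Holzman (2026) give efficient, strategy-proof alternatives to random serial dictatorship in finite markets. Their efficiency notion forbids waste, whereas ours, like that of Ashlagi and Shi, forbids only improving trades.

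The second line concerns optimal design. Shi (2022) and Tokarski (2026) optimize allocation without money within continuum models. Daskalakis et al. (2014) prove #P-hardness of revenue maximization. Our result differs in kind: every finite market here is solvable by a linear program, and it is the limit that is undecidable.

The third line supplies techniques. Encoding machines in tilings is classical (Berger 1966), and our encoding is a variant of the finite tiling problem (Kari 1994). Wang and Navascués (2017) prove undecidability of exact optimization over translation-invariant distributions on the plane. Coordinating offers through modular sums of other agents' reports comes from hat-guessing puzzles, which Aggarwal et al. (2005) brought to auction design. Our contribution is to show that strategy-proofness and ex post efficiency *force* a near-optimal mechanism to contain an approximate tiling.

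## 2. The Environment

There is a set $S$ of $m$ schools, and a fallback school with unlimited seats, no busing cost, and utility zero. A *list* ranks a subset of $S$; unlisted schools are worse than the fallback. A student always receives either a school on her reported list or the fallback.

All students have the same public type. Each privately belongs to one of finitely many *groups*. Group $g$ has probability $\mu_g>0$, a list $\pi_g$, and utilities $U_g(s)$ that are positive and strictly decreasing along that list. Mechanisms see only lists, so $U_g$ may equally be the mean of a continuous distribution. A list is *supported* if some group has it, and the prior has *full support* if all lists are supported.

An *instance* also specifies per-capita capacities $q_s>0$, busing costs $B_s\ge0$, and a per-capita budget $C\ge 0$. All data are rational.

### 2.1. Large-Market Formulation

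A *rule* $x$ gives each list $\pi$ a probability $x_s(\pi)$ of each school. Its welfare and cost are
$$W(x)=\sum_{g}\sum_{s\in\pi_g}\mu_gU_g(s)x_s(\pi_g),\qquad B(x)=\sum_{g}\sum_{s\in\pi_g}\mu_gB_sx_s(\pi_g).$$
It is *incentive compatible* if truthful reporting maximizes the probability of each initial segment of the true list.

For such a rule, let $f(A)$ be the largest probability that any report gives to $A\subseteq S$, and write $f(s)=f(\{s\})$. If $A$ is the set of schools preceding $s$ on $\pi$, then
$$x_s(\pi)=f(A\cup\{s\})-f(A). \tag{1}$$
The function $f$ is monotone, with $f(\emptyset)=0$. It is also submodular: for $A\subseteq A'$ and $s\notin A'$, the report $(A,A'\setminus A,s)$ shows that $f(A)+f(A'\cup\{s\})-f(A')\le f(A\cup\{s\})$. These facts are Lemma 5 of Ashlagi and Shi.

Draw an arc $s\to s'$ whenever a supported list receives $s$ with positive probability and ranks $s'$ higher. Ordinal efficiency is equivalent to the absence of cycles (Bogomolnaia and Moulin 2001). Let $Y$ be the set of rules that have no cycle and satisfy $\sum_g\mu_gx_s(\pi_g)\le q_s$ for all $s$. This is a finite union of polytopes, one for each ordering of $S$. The *large-market optimum* is
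$$V^L=\max\{W(x): x\text{ is incentive compatible},\ B(x)\le C,\ x\in Y\}. \tag{2}$$

A *lottery-plus-cutoff* rule has $f(A)=\max_{s\in A}a_s$ for cutoffs $a_s\in[0,1]$. It has no cycle, since arcs lead to strictly smaller cutoffs. A fixed *menu* $M\subseteq S$, from which each student takes her best listed school if there is one, is the case $a_s=\mathbb 1(s\in M)$. We identify a menu with its rule.

### 2.2. Finite-Market Formulation

There are $n$ students whose groups are drawn independently. A deterministic mechanism maps profiles of lists to assignments. It is *admissible* if it is strategy-proof and, at every profile,

1. at most $q_sn$ students receive school $s$; and
2. there is no *improving cycle*, that is, no cycle of students each of whom strictly prefers the next student's school to her own.

Nobody prefers the fallback to her assignment, so improving cycles involve only schools in $S$.

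A *universally strategy-proof* mechanism is a lottery over admissible mechanisms. Let $V_n$ be the largest expected per-capita utility of such a lottery whose expected per-capita cost is at most $C$.

Define $\overline V_n\ge V_n$ in the same way for mechanisms that are *strategy-proof in expectation*. Here every realized assignment must satisfy conditions 1 and 2, and, for any reports of the others, truthful reporting must maximize the probability of each initial segment of a student's list.

## 3. Universally Strategy-Proof Mechanisms

**Theorem 1.** *There is an algorithm that maps each Turing machine to an instance and a rational number $w$ such that $V^L=w$, a fixed menu attains $V^L$, and:*

*(a) if the machine halts on the blank tape, then $\liminf_n V_n>w$;*

*(b) otherwise, $\lim_n V_n=w$.*

*The instance has unit busing costs and only one school with $q_s<1$. Its prior does not have full support.*

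**Corollary 1.** *Over all instances, it is undecidable whether $V_n\to V^L$. Moreover, no algorithm converts every instance into a finite-dimensional program, with rational polynomial objective and constraints, whose value lies in $[\liminf V_n,\limsup V_n]$.*

Indeed, one can decide whether the value of such a program exceeds $w$ (Tarski 1951), and this would decide the halting problem.

The proof is in the appendix, and the idea is as follows. In a strategy-proof mechanism, each student chooses from a menu determined by the others' reports. We choose utilities so that a near-optimal mechanism almost always uses one of a few designated menus, indexed by *colors*. We also create three *classes* of students whose opposed preferences force almost everyone in a class to see the same color.

Now move one student from class 1 to class 0. Her menu cannot change. Hence the color that class 1 saw before the move is the color that class 0 sees after it. The sizes of classes 1 and 2 therefore act as coordinates in a plane, and the three classes see the colors of three neighboring points. Excluding trades between classes imposes tiling rules on those colors.

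### 3.1. The Coloring Problem

A *coloring system* has a set $\Gamma$ of $h\ge4$ colors, a distinguished color $c^*$, and a symmetric *conflict* relation on $\{0,1,2\}\times\Gamma$. Pairs $(d,c)$ and $(d',c')$ may conflict only if $d\ne d'$ and $c\ne c'$. A triple of colors $(c_0,c_1,c_2)$ is *allowed* if no two of the pairs $(d,c_d)$ conflict and the triple is not $(c^*,c^*,c^*)$.

A coloring $\gamma$ assigns to lattice sites either a color or the error symbol $\bot$. The *triple at* $(u,v)$ is
$$\big(\gamma(u,v),\ \gamma(u-1,v),\ \gamma(u,v-1)\big).$$
The site is a *defect* unless this is an allowed triple of colors. Let $\Lambda=\{1,\dots,L\}^2$.

**Proposition 1.** *From a Turing machine one can compute a coloring system with the following properties.*

*(a) If the machine halts, some coloring of $\mathbb Z^2$ is periodic in both coordinates, uses $c^*$, has no defects, and has three distinct colors in every triple.*

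*(b) If the machine does not halt, then for every $L$, a coloring of $\{0,\dots,L\}^2$ with $D$ defects in $\Lambda$ uses $c^*$ at most $7D+8L$ times in $\Lambda$.*

The linear bound in (b) matters because a mechanism may accept occasional defects in exchange for welfare.

### 3.2. Constructing the Market

Fix the coloring system, and order $\Gamma$ with $c^*$ last. Set
$$\beta=\frac1{12h(h+1)},\qquad \theta=\frac{\beta}{100h^3},\qquad \varepsilon=\frac{\beta\theta}{2}.$$

**Schools.** There is a school $\sigma(d,c)$ for each $d\in\{0,1,2\}$ and $c\in\Gamma$. These are distinct, except that $\sigma(1,c^*)=\sigma(2,c^*)=Z$. Write
$$S_d=\{\sigma(d,c):c\in\Gamma\},\qquad M_c=\{\sigma(0,c),\sigma(1,c),\sigma(2,c)\}.$$
Let $q_Z=3/8$, and let all other capacities and all busing costs be 1. Set $C=3/4+6h\beta$ and $w=2C+3h\beta$.

**Students.** There are three kinds of groups.

- *Core group* $R(d,c)$ has probability $1/(4h)$ and base utility 2. It first lists $\sigma(d,c')$ for $c'\ne c$, in order. It next lists, in any order, the remaining schools $\sigma(d',c')$ for which $(d',c')$ conflicts with $(d,c)$. It lists $\sigma(d,c)$ last. The groups $R(d,\cdot)$ form *class* $d$.
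- *Test group* $T(d,c)$ has probability $\beta$ and base utility 4. It lists $\sigma(0,c')$ for $c'\ne c$, in order, and then $\sigma(d,c)$.
- For each test list $T$ and each $s\in T$, a *single group* has probability $\beta$ and base utility 1, and lists only $s$.

Each class has probability $1/4$, as do the test and single groups together. From $M_c$, every student of class $d$ chooses $\sigma(d,c)$.

The menus $M_c$ are exactly those that meet every test list once. Each $M_c$ clearly does so. Conversely, such a menu contains exactly one school $\sigma(0,c)$ of $S_0$. The list $T(d,c)$ then forces it to contain $\sigma(d,c)$, and $T(d,c')$ excludes $\sigma(d,c')$ for $c'\neq c$. In particular, $B(M_c)=C$ for all $c$.

**Utilities.** Let $U_g(s)$ be the base utility plus a perturbation $\xi_g(s)$, and let $G(x)$ be the perturbations' contribution to $W(x)$. For core and test groups, the $j$th listed school has $\xi=-j\varepsilon/(3h)\in(-\varepsilon,0)$.

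The single group associated with $T(0,c)$ and $\sigma(0,c)$ is seated by $M_c$ and by no other $M_{c'}$. Choose its perturbation so that
$$G(M_c)=\varepsilon\,\mathbb 1(c=c^*). \tag{3}$$
All other perturbations are zero. Every perturbation has absolute value at most $2\varepsilon/\beta=\theta$.

Thus $M_{c^*}$ earns a small bonus, but the capacity of $Z$ prevents offering it to everyone at once.

## 4. Comparing the Finite and Large Markets

Strategy-proofness in expectation does not tie together the realized assignments at neighboring profiles. The limit then has a simple description.

**Theorem 2.** *For every instance, $\overline V_n$ converges to the value $V^*$ of the linear program obtained from (2) by replacing $Y$ with its convex hull.*

The next result determines how much the large-market solution can lose under either incentive requirement.

**Theorem 3.** *For every instance, $\limsup_nV_n\le V^*\le mV^L$. For every $m\ge2$ and $\zeta>0$, there is an instance with $m$ schools, full support, and no busing costs in which $V^L>0$ and $\liminf_nV_n\ge(m-\zeta)V^L$.*

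In the example, students who accept only one school hold every cutoff down to about $1/m$. A lottery-plus-cutoff rule then seats a flexible student with probability about $1/m$. A finite mechanism can seat almost all flexible students, and it avoids trades by sending them to the same school at any given profile.

## 5. Discussion

Ex post efficiency and ordinal efficiency lead to different optimization problems even in arbitrarily large markets. The mechanisms that separate them are highly sensitive: one report can change everyone else's menu. We do not propose them for practice. They show that a general claim of asymptotic optimality needs a further restriction, for example a continuity condition like that of Liu and Pycia (2016).

Theorem 1 concerns exact asymptotic optimality. The gain it exhibits is very small, and we make no claim about hardness of approximation. We leave open whether undecidability persists under full support, or when mechanisms may not leave desired seats empty.

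## Appendix A. Omitted Proofs

### A.1. Undecidability

**Proof of Theorem 1.** We state four lemmas where they are needed and prove them afterward. For an incentive-compatible rule, define
$$P(x)=\sum_T\Big[\Big(\sum_{s\in T}f(s)-f(T)\Big)+\big(1-f(T)\big)\Big],$$
summing over the $3h$ test lists. Both terms in each bracket are nonnegative. For a menu, $P(M)=\sum_T\big||M\cap T|-1\big|$. This is zero for the menus $M_c$ and at least one for all others.

Subtracting 2 from the base utilities leaves 0 for core groups, 2 for test groups, and $-1$ for single groups. Hence
$$W(x)=w+2\big(B(x)-C\big)-\beta P(x)+G(x). \tag{4}$$

**Lemma 1.** *$V^L=w$, attained by $M_c$ for any $c\ne c^*$.*

Such a menu is also admissible for every $n$, so $V_n\ge w$.

*The machine halts.* Call a collection of reports *$\rho$-typical* if all are supported and the frequency of each list is within $\rho$ of its probability. A student is *cleared* if the others' reports are $n^{-1/3}$-typical.

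**Lemma 2.** *Give each student a menu that depends only on the others' reports. Suppose the resulting assignment satisfies conditions 1 and 2 at every $2n^{-1/3}$-typical profile. For large $n$, emptying the menus of uncleared students gives an admissible mechanism. Its cost is no greater, and its expected welfare falls by $o(1)$.*

Take $\gamma$ from Proposition 1(a), with period $N$ in both coordinates. Membership in class $d\in\{1,2\}$ is visible from a supported list: these are the lists of length at least two that begin in $S_d\setminus\{Z\}$. Offer student $i$ the menu of color
$$\gamma(n_1^{-i},n_2^{-i}),$$
where $n_d^{-i}$ counts the other students reporting a class-$d$ list.

Consider a $2n^{-1/3}$-typical profile, and let $(c_0,c_1,c_2)$ be the triple at its total counts $(n_1,n_2)$. Class $d$ sees $M_{c_d}$, and test and single students see $M_{c_0}$. At most one of these colors is $c^*$. Hence at most $(1/4+o(1))n$ students take $Z$, and capacities hold for large $n$.

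There is also no improving cycle. A seated single student prefers no other school. A seated test student prefers only schools in $S_0\setminus M_{c_0}$, which nobody holds. So a cycle would consist of core students.

Suppose a student of $R(d,c)$ prefers a school $\sigma(d',c_{d'})\ne Z$ held by another core student. Then $d'\ne d$, so that school lies in the middle part of her list. She must therefore hold her last school. This gives $c=c_d$ and a conflict between $(d,c_d)$ and $(d',c_{d'})$, which is impossible. Thus every student in a cycle would point to $Z$, including one who holds $Z$, a contradiction.

A student's menu is independent of her own group, so expected cost is $C$. The pair $(n_1^{-i},n_2^{-i})$ modulo $N$ is an irreducible, aperiodic random walk on $\mathbb Z_N^2$, and its law tends to the uniform distribution. Equations (3) and (4), with Lemma 2, give
$$\liminf_n V_n\ge w+\varepsilon/N^2.$$

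*The machine does not halt.* For each $n$, draw an admissible mechanism $\varphi$ from an optimal lottery. Independently draw a profile $\omega$ of groups from the prior.

Define student $i$'s menu as the set of schools in $S$ that she can obtain by varying her report. By strategy-proofness, she receives her best listed school in this menu, if there is one. Put $\chi_i=c$ if the menu is $M_c$, and $\chi_i=\bot$ if it is none of these. For uniformly random $i$, let
$$z_c=\Pr(\chi_i=c),\qquad \delta=\Pr(\chi_i=\bot).$$
Averaging (4) over menus and using the budget constraint gives
$$V_n\le w-(\beta-\theta)\delta+\varepsilon z_{c^*}. \tag{5}$$

Put $\kappa_d(\omega)=c$ if some student of $R(d,c)$ receives $\sigma(d,c)$, and $\kappa_d(\omega)=\bot$ if there is no such $c$. Such a student prefers every other school of $S_d$, and every conflicting school, to her own. The absence of improving swaps therefore has three consequences.

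- The value $\kappa_d$ is uniquely defined.
- If $\kappa_d=c$, no class-$d$ student holding a school of $S_d$ prefers $\sigma(d,c)$ to that school.
- No two pairs $(d,\kappa_d)$ conflict.

A class-$d$ student $i$ *agrees* if $\chi_i=\kappa_d\ne\bot$, and otherwise *disagrees*. To *plant* students means to select distinct students uniformly at random and overwrite their groups with specified ones. Below, $o(1)$ refers to $n\to\infty$ with the instance and the number of planted students fixed.

**Lemma 3.** *Planting a fixed number of students changes the law of $(\varphi,\omega)$ by $o(1)$ in total variation. If $i$ is one of them, the law of $(\varphi,\omega,i)$ is within $o(1)$ of its law when only $i$ is planted.*

**Lemma 4.** *(a) Under the prior, $\Pr(\kappa_d=c)\ge z_c-o(1)$ for all $d,c$.*

*(b) A student planted in any core group disagrees with probability at most $2h\delta+o(1)$.*

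*(c) Under the prior, $(\kappa_0,\kappa_1,\kappa_2)$ fails to be an allowed triple with probability at most $11h\delta+o(1)$.*

Fix $L$ and one group $g_d$ from each class. Select distinct random students $i_1,\dots,i_L,j_1,\dots,j_L$. For $0\le u,v\le L$, obtain $\omega(u,v)$ from $\omega$ by placing $i_1,\dots,i_u$ in $g_1$, placing $j_1,\dots,j_v$ in $g_2$, and placing the remaining selected students in $g_0$. Using the same $\varphi$ throughout, define
$$\gamma(u,v)=\kappa_0(\omega(u,v)).$$

For $(u,v)\in\Lambda$, the profiles $\omega(u,v)$ and $\omega(u-1,v)$ differ only at $i_u$, so her menu is the same at both. If she agrees at both, then
$$\kappa_1(\omega(u,v))=\gamma(u-1,v).$$
Likewise, if $j_v$ agrees at $\omega(u,v)$ and $\omega(u,v-1)$, then $\kappa_2(\omega(u,v))=\gamma(u,v-1)$.

When all four agreements hold, the triple at $(u,v)$ is thus $(\kappa_0,\kappa_1,\kappa_2)$ evaluated at $\omega(u,v)$. By Lemmas 3 and 4, each site of $\Lambda$ is a defect with probability at most $4\cdot2h\delta+11h\delta+o(1)=19h\delta+o(1)$. It has color $c^*$ with probability at least $z_{c^*}-o(1)$. Taking expectations in Proposition 1(b) gives
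$$z_{c^*}\le133h\delta+8/L+o(1).$$
Since $\theta+133h\varepsilon\le134h\theta<\beta$, inequality (5) yields $\limsup V_n\le w+8\varepsilon/L$. Letting $L\to\infty$ finishes the proof. □

**Proof of Lemma 1.** For $c\ne c^*$, the menu $M_c$ is feasible in (2) and has welfare $w$. Now let $x$ be any feasible rule, and write $P=P(x)$. Every test list satisfies
$$\Big|\sum_{s\in T}f(s)-1\Big|\le P. \tag{6}$$

By (1) and subadditivity, $T(0,c)$ receives its last school with probability at least $f(\sigma(0,c))-P$. If this were positive for two colors, their schools would form a cycle. So there is a color $c$ such that $f(\sigma(0,c'))\le P$ for all $c'\ne c$.

Applying (6) to $T(d,c)$ gives $f(\sigma(d,c))\ge1-hP$ for each $d$. For $c'\ne c$, the list $T(d,c')$ contains $\sigma(0,c)$, so (6) gives $f(\sigma(d,c'))\le2hP$. As $m<3h$, monotonicity and subadditivity imply
$$|f(A)-\mathbb 1(A\cap M_c\ne\emptyset)|\le6h^2P\quad\text{for all }A\subseteq S.$$
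Each probability $x_s(\pi)$ is therefore within $12h^2P$ of its value under $M_c$. It follows that $G(x)\le G(M_c)+36h^3\theta P$.

If $c=c^*$, the capacity of $Z$ requires $\frac12(1-12h^2P)\le\frac38$, so $48h^2P\ge1$. Thus, whatever $c$ is, $G(M_c)\le48h^2\varepsilon P$. We obtain $G(x)\le84h^3\theta P\le\beta P$, and (4) gives $W(x)\le w$. □

**Proof of Lemma 2.** Menus still depend only on others' reports, so the mechanism is strategy-proof. If some report is unsupported, at most one student is cleared, and both conditions hold once $q_sn\ge1$ for all $s$. Otherwise, either nobody is cleared or the whole profile is $2n^{-1/3}$-typical. Sending students to the fallback preserves both conditions and cannot raise cost. Finally, each student is cleared with probability $1-o(1)$ by Chebyshev's inequality. □

**Proof of Lemma 3.** Suppose $k_g$ students are planted in group $g$, with $k=\sum_gk_g$. At a profile with group counts $n_g$, the likelihood ratio of the planted law to the prior is
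$$\frac{\prod_g(n_g)_{k_g}}{(n)_k\prod_g\mu_g^{k_g}},$$
where $(a)_k$ denotes a falling factorial. This ratio is bounded and tends to 1 in probability, so the total variation distance tends to zero. The mechanism $\varphi$ is independent of the profile. For the second claim, condition on $i$ and apply the first to the other $n-1$ students. □

**Proof of Lemma 4.** (a) Plant $i$ in $R(d,c)$. This does not affect her menu, and $\chi_i=c$ now implies $\kappa_d=c$. Apply Lemma 3.

(b) Plant $i$ in a class-$d$ group. Number the colors $r(c)=1,\dots,h$ from worst to best according to this group's ranking of $S_d$, and set $r(\bot)=0$. By (a) and Lemma 3,
$$\mathbb E[r(\chi_i)-r(\kappa_d)]\le o(1).$$
If $\chi_i\ne\bot$, she holds $\sigma(d,\chi_i)$. By the second consequence listed above, the difference is then nonnegative, and it is at least 1 if she disagrees. If $\chi_i=\bot$, the difference is at least $-h$. Hence she disagrees with $\chi_i\ne\bot$ with probability at most $h\delta+o(1)$. Adding $\delta$ proves (b).

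(c) By (a), some $\kappa_d$ equals $\bot$ with probability at most $3\delta+o(1)$. Since conflicts are impossible, the only other failure has $\kappa_1=\kappa_2=c^*$.

On that event, every agreeing student of classes 1 and 2 holds $Z$. With probability $1-o(1)$, these classes together have at least $(3/8+1/10)n$ students, so the event forces at least $n/10$ of them to disagree. By (b), the expected number who disagree is at most $(h\delta+o(1))n$. Markov's inequality bounds the event's probability by $10h\delta+o(1)$. Finally, $10h+3\le11h$. □

### A.2. Encoding a Turing Machine

**Proof of Proposition 1.** Assume that the machine starts in a nonhalting state at cell 0 of a two-way blank tape, and that a halted configuration stays unchanged. A cell's content is its tape symbol, together with the state if the head is there.

A *block* is a pair of adjacent cell contents, and $b_0$ is the blank block. Two adjacent blocks determine the next contents of their two middle cells. Call this map $\Psi$, extending it arbitrarily to inputs with several heads.

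For $u,v\ge0$, let $b(u,v)$ be the block at cells $(u-v,u-v+1)$ at time $u+v$. For $(u,v)\ne(0,0)$,
$$b(u,v)=\Psi\big(b(u-1,v),\,b(u,v-1)\big),$$
where a block with a negative coordinate is $b_0$. For each $t$, some block with $u+v=t$ contains the head.

*Symbols.* A symbol is either the empty symbol $\circ$ or a tuple $(b,\ell,r,e)$ consisting of a block and three bits. The bits mark a left end, a right end, and a final row. We permit $e=1$ only if $b$ contains no head in a nonhalting state. The *seed* is $*=(b(0,0),1,1,0)$, and we regard $\circ$ as having block $b_0$.

A symbol $\alpha$ with first and second *parents* $\alpha_1,\alpha_2$ is *legal* in the following cases.

- Both parents are empty, and $\alpha\in\{\circ,*\}$.
- Some parent is nonempty, and all of the following hold:
  - if $\alpha_1\ne\circ$, its $r$-bit is $\mathbb 1(\alpha_2=\circ)$;
  - if $\alpha_2\ne\circ$, its $\ell$-bit is $\mathbb 1(\alpha_1=\circ)$;
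  - the nonempty parents have a common $e$-bit;
  - if that bit is 1, then $\alpha=\circ$;
  - if that bit is 0, then $\alpha$ is nonempty, its block is $\Psi$ of the parents' blocks, and it has $\ell=\mathbb 1(\alpha_1=\circ)$ and $r=\mathbb 1(\alpha_2=\circ)$.

Consider arrays on $\mathbb Z^2$ whose entries are symbols or $\bot$. The parents of site $p$ are $p-e_1$ and $p-e_2$, where $e_1,e_2$ are the unit vectors. A site is a *fault* unless its entry and its parents' entries form a legal triple of symbols.

**Lemma 5.** *If the machine halts, there are a multiple $N$ of 3 and a fault-free array of period $N$ whose seeds are exactly at $N\mathbb Z^2$. Otherwise, every array with $F$ faults in $\Lambda$ has at most $2F+4L$ seeds in $\Lambda$.*

*Colors.* A color $(\alpha;\alpha_1,\alpha_2;k)$ is a legal triple with a *phase* $k\in\mathbb Z_3$, where $k=0$ if $\alpha=*$. We call $\alpha$ its own symbol. The only color whose own symbol is the seed is $c^*=(*;\circ,\circ;0)$. There are also three all-empty colors, so $h\ge4$.

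For $d<d'$, say that $(d,c)$ and $(d',c')$ *match* if $k(c')-k(c)=d'-d$ in $\mathbb Z_3$ and, when $d=0$, parent $d'$ of $c$ is the own symbol of $c'$. They *conflict* if $c\ne c'$ and they do not match.

A conflict-free triple is either constant or *proper*, meaning that all three pairs match. Indeed, if exactly two colors were equal, both would match the third, which would give them different phases.

For (a), color $(u,v)$ with its legal triple from Lemma 5 and phase $-u-2v$. Every triple is then proper, so it has three distinct phases and is allowed.

For (b), define an array as follows. A site outside $\Lambda$, or a defect, gets $\bot$. Any other site gets the own symbol of its color if its triple is proper, and $\circ$ if its triple is constant.

Suppose that $p$ and both its parents lie in $\Lambda$ and are not defects. Writing $k(\cdot)$ for the phase at a site, we have, in $\mathbb Z_3$,
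$$\begin{aligned}
k(p-e_2)-k(p-e_1)&=\mathbb 1(p\text{ is proper}),\\
k(p-e_1-e_2)-k(p-e_2)&=\mathbb 1(p-e_2\text{ is proper}),\\
k(p-e_1)-k(p-e_1-e_2)&=\mathbb 1(p-e_1\text{ is proper}).
\end{aligned}$$
The left sides sum to zero, so the three sites are all proper or all constant. In the first case their symbols form the legal triple recorded in $\gamma(p)$. In the second they are all empty. Either way, $p$ is not a fault. Hence $F\le3D+2L$.

Every site of $\Lambda$ colored $c^*$ is a defect or a seed, because the constant triple of color $c^*$ is not allowed. By Lemma 5, there are at most $D+2(3D+2L)+4L=7D+8L$ such sites. □

**Proof of Lemma 5.** Suppose the machine halts at time $t_0$. On the triangle $u,v\ge0$, $u+v\le t_0$, place
$$\big(b(u,v),\ \mathbb 1(u=0),\ \mathbb 1(v=0),\ \mathbb 1(u+v=t_0)\big).$$
Repeat this triangle with a period $N\ge t_0+3$ divisible by 3, and put $\circ$ elsewhere. The recursion for $b$ makes each triangle legal. The row following it is legal because its nonempty parents have $e=1$ and the correct end bits. All remaining sites are empty and have empty parents.

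Now suppose the machine never halts. *Row $t$* of a seed at $p$ consists of the sites $p+(u,v)$ with $u,v\ge0$ and $u+v=t$. Call it *intact* if each such site holds a nonempty symbol with block $b(u,v)$ and bits $\ell=\mathbb 1(u=0)$, $r=\mathbb 1(v=0)$. Row 0 is intact.

If row $t$ is intact and row $t+1$ has no fault, then row $t+1$ is intact. To see this, note that its interior sites force all $e$-bits in row $t$ to agree. They equal 0, because one block contains the running head. Its end sites force their outer parents to be empty, and legality then determines its blocks and end bits.

Intact rows of different seeds are disjoint. Each is an interval of an antidiagonal with $\ell=1$ only at its first site and $r=1$ only at its last. Two such intervals that overlap must coincide, and the interval determines the seed.

For each seed in $\Lambda$, take the first row after row 0 that contains a fault or a site outside $\Lambda$, and charge the seed to that site. The preceding row is intact, lies in $\Lambda$, and contains a parent of the charged site. By disjointness, each site is charged at most twice. A charged site is either a fault in $\Lambda$ or one of the $2L$ outside sites with a parent in $\Lambda$. This gives the bound $2F+4L$. □

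### A.3. Comparing the Finite and Large Markets

**Proof of Theorem 2.** Given a feasible $n$-student mechanism, let $x^n(\pi)$ be the lottery of a uniformly chosen student who reports $\pi$ while the others follow the prior. This rule is incentive compatible and has the mechanism's welfare and cost.

For a supported list $\pi$, let $\mu(\pi)$ be its probability and $n_\pi$ its realized count. Let $y_s(\pi)$ be the number of students with list $\pi$ assigned to $s$, divided by $n\mu(\pi)$. Then $\mathbb E y_s(\pi)=x^n_s(\pi)$.

Divide all these entries by $\max\{1,\max_\pi n_\pi/(n\mu(\pi))\}$, and use $x^n$ on unsupported lists. The result lies in $Y$. The divisor tends to 1 in probability and the entries are bounded, so the distance from $x^n$ to $\operatorname{conv}Y$ tends to zero. Compactness gives $\limsup\overline V_n\le V^*$.

Conversely, write an optimal solution as a convex combination $x=\sum_j\lambda_jy^j$ with $y^j\in Y$, and fix $\eta\in(0,1)$. If all reports are supported, draw one index $j$ with probability $\lambda_j$. Give each student with list $\pi$ school $s$ with probability $(1-\eta)y^j_s(\pi)$.

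Correlate these assignments so that each list–school count exceeds its mean by at most one. For example, place the students with list $\pi$ at equally spaced, randomly rotated points on a circle divided into arcs of the required lengths. Then send uncleared students to the fallback. If some report is unsupported, at most one student is cleared; give her the probabilities $(1-\eta)x_s(\pi)$ for her report $\pi$, and give everyone else the fallback.

Every cleared student faces the rule $(1-\eta)x$, so the mechanism is strategy-proof in expectation and meets the budget. It has no improving cycle because $y^j$ has no cycle. Its load at $s$ is at most $((1-\eta)q_s+o(1))n$ at every profile. Its welfare tends to $(1-\eta)V^*$. Let $\eta\to0$. □

**Proof of Theorem 3.** *Upper bound.* Theorem 2 gives $\limsup V_n\le V^*$. Let $x$ attain $V^*$, with set function $f$. Starting from $A_0=\emptyset$, choose $s_k\notin A_{k-1}$ to minimize $f(A_{k-1}\cup\{s_k\})$, and put $A_k=A_{k-1}\cup\{s_k\}$.

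Consider the lottery-plus-cutoff rule $x'$ with cutoffs $a_{s_k}=f(A_k)/m$. Its set function is at least $f/m$ by monotonicity. Expected utility is a nonnegative combination of the probabilities of initial segments, so $W(x')\ge W(x)/m$.

Suppose a list ranks exactly the set $A$ before $s_j$. Let $k$ be the largest index of a school in $A$, with $k=0$ if $A$ is empty. If $k>j$, the list never receives $s_j$ under $x'$. Otherwise it does so with probability
$$\begin{aligned}
\frac1m\sum_{l=k+1}^j\big[f(A_l)-f(A_{l-1})\big]
&\le\frac1m\sum_{l=k+1}^j\big[f(A_{l-1}\cup\{s_j\})-f(A_{l-1})\big]\\
&\le f(A\cup\{s_j\})-f(A).
\end{aligned}$$
The inequalities use the greedy choice and submodularity, respectively. By (1), $x'_s(\pi)\le x_s(\pi)$ for all $s\in S$ and all $\pi$. Thus $x'$ meets the capacities and the budget, and $V^L\ge V^*/m$.

*Tightness.* Fix a small rational $\eta>0$, and give every school capacity $q=1/m^2+3\eta$. Use the following groups.

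- For each school, a group of probability $(1-2\eta)/m$ lists only that school, with utility $\eta^2$.
- A *flexible* group of probability $\eta$ lists all schools, with utilities in $[1,1+\eta]$.
- The remaining probability $\eta$ is spread over all lists, with utilities at most $\eta^2$.

For any rule feasible in (2), capacity gives $f(s)\le mq/(1-2\eta)=1/m+O(\eta)$. As in Lemma 6 of Ashlagi and Shi, full support gives $f(A\cup\{s\})=\max\{f(A),f(s)\}$, since otherwise the lists $(A,s)$ and $(s,A)$ would create a cycle. Hence $f(S)\le1/m+O(\eta)$, and
$$0<V^L\le\eta\big(1/m+O(\eta)\big).$$

In the finite market, identify $S$ with $\mathbb Z_m$ and number the students $1,\dots,n$. Call a report *long* if it lists at least two schools. Offer student $i$ only the school
$$i+\sum_{j\ne i:\ j\text{'s report is long}}j\pmod m.$$
All students with long reports are offered the same school, and only they could belong to an improving cycle. So there is no such cycle. The other students who are offered any particular school have numbers in a single residue class.

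Every school's load is therefore at most
$$H=\#\{\text{long reports}\}+\max_{s,\,r\in\mathbb Z_m}\#\{i\equiv r: i\text{ lists only }s\}.$$
Withdraw student $i$'s offer unless $H$, computed without her, is at most $qn-1$. One report changes $H$ by at most one, so capacities now hold at every profile. Offers depend only on others' reports, so the mechanism is admissible.

By the law of large numbers, $H/n$ converges in probability to a number at most $1/m^2+2\eta<q$. A flexible student is thus seated with probability tending to one, and $\liminf V_n\ge\eta$. Taking $\eta$ small enough gives the ratio $m-\zeta$. □
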